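# Approximability of Multicomponent Replacement Across the Classical Ageing Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrete-time, average-cost replacement problem with independent components and a common setup cost is studied for lifetime distributions given by tables. If all lifetimes have increasing failure rate average (IFRA), a polynomial-time algorithm built on single-component time-aggregated Markov decision processes finds a policy within a factor 6 of optimal. For this class, approximating the optimal cost within a factor below 4/3 is NP-hard. For the next larger class, new better than used (NBU), approximating it within any constant factor is NP-hard, even if the mean residual lives are also decreasing. For arbitrary lifetimes and $0<\epsilon\le1$, the algorithm certifies a cost of at most $1+1/\epsilon$ times that of any policy, plus $1+\epsilon$ setups for each failure under that policy. Unless P = NP, the second coefficient cannot be reduced below one, whatever constant replaces the first.**

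***Index Terms*—Ageing classes, approximation algorithms, hardness of approximation, joint replacement, Markov decision processes (MDPs), time aggregation.**

## I. INTRODUCTION

When the components of an asset share a setup cost, their replacements should be coordinated. The resulting MDP is a basic model of maintenance [4], [10], and its state space grows exponentially with the number of components. Time aggregation [3] removes the states at which no decision is needed. Sun, Zhao, and Luh [15] developed value iteration for time-aggregated MDPs and tested it on this problem. Aggregation reduced their three-component example from 1331 states to 602, but about $10^6$ states remain with six components. This raises a question that no improvement of the iteration itself can answer: can the exponential growth be avoided if a bounded loss is accepted?

Existing complexity results mainly concern deterministic models. Finite-horizon opportunistic replacement is NP-hard when costs vary with time [1], or when successive copies of a component have different lives [12]. The related joint replenishment problem with deadlines is APX-hard [11]. Constant-factor algorithms are known for modular systems with deterministic life limits [8]. For random lifetimes, the available methods include heuristics, stochastic programming and computable lower bounds [4], [7], [16]. To our knowledge, no published result either gives or excludes a constant approximation ratio for the stationary problem with arbitrarily many independent random lifetimes.

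This paper locates the limit of constant-factor approximation in the standard hierarchy of ageing classes [2], [9]. Unless P = NP, it lies between IFRA and NBU. Section II defines the model. Section III gives an algorithm with ratio 6 for IFRA lifetimes, together with a bound for arbitrary lifetimes. Section IV proves that it is hard to translate given sets of integers so that they mostly overlap. Section V turns these sets into failure rates and derives the hardness results. Section VI revisits the example of [15].

## II. THE MULTICOMPONENT REPLACEMENT PROBLEM

### A. The Model and the Ageing Classes

An asset has $n$ components, all new at time 0. Each copy of component $i$ has a random lifetime $X_i\in\{1,\dots,T_i\}$, and all lifetimes are independent. Unless it is replaced earlier, the copy *fails* at age $X_i$ if $X_i<T_i$, and otherwise *expires* at its life limit $T_i$.

In each period $t=1,2,\dots$, all ages first increase by one, and failures and expirations are observed. The controller then replaces a set of components containing all failed and expired ones. Replacing component $i$ costs $c_i\ge0$, and its failure costs a further $d_i\ge0$. A setup cost $K>0$ is paid once in every period with a replacement.

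Let $S_i(a)=P(X_i>a)$. The failure rate is $h_i(a)=1-S_i(a)/S_i(a-1)$ if $a<T_i$ and $S_i(a-1)>0$, and zero otherwise. A copy whose replacement is planned for age $a$ has mean service time and failure probability

$$\mu_i(a)=\sum_{x=1}^{a}S_i(x-1),\qquad F_i(a)=\sum_{x=1}^{a}S_i(x-1)h_i(x). \tag{1}$$

We use the discrete forms of the usual ageing notions [2]. A lifetime is

- *IFR* (increasing failure rate) if $P(X=a\mid X\ge a)$ is nondecreasing;
- *IFRA* if $S(a)^{1/a}$ is nonincreasing for $a\ge1$;
- *NBU* if $S(a+x)\le S(a)S(x)$ for all $a,x\ge0$;
- *DMRL* (decreasing mean residual life) if $E[X-a\mid X>a]$ is nonincreasing for $a\ge0$;
- *NBUE* (NBU in expectation) if $E[X-a\mid X>a]\le E[X]$ for all $a\ge0$.

Conditional quantities are considered only where they are defined. The classes are nested as

$$\text{IFR}\subset\text{IFRA}\subset\text{NBU}\subset\text{NBUE},\qquad \text{IFR}\subset\text{DMRL}\subset\text{NBUE}.$$

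Let $\mathcal E$ be the set of policies, possibly randomized and history dependent, whose expected state–action frequencies converge. It contains all stationary and periodic policies. Since the MDP is finite, it contains a policy that is optimal among all policies [13].

For $\mathcal L\in\mathcal E$, let $\lambda$ be the long-run rate of setups. Let $r_i$ and $f_i$ be the rates of replacements and failures of component $i$, and let $f=\sum_i f_i$. The average cost is

$$\eta^{\mathcal L}=K\lambda+C,\qquad C=\sum_i(c_ir_i+d_if_i). \tag{2}$$

Its minimum is denoted by $\eta^*$. We write $f^{\mathcal L}$ when the policy must be shown.

The input lists the costs and all probabilities $P(X_i=a)$ as rational numbers. An algorithm has *ratio* $\alpha$ if it returns a number $U$ with $\eta^*\le U\le\alpha\eta^*$. Our algorithm also returns a policy of cost at most $U$.

### B. Properties of the Policies

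Let $x_i$ denote the age of component $i$ just before the decision in a period. Let $\pi_i(a)$ be the long-run frequency of $x_i=a$.

*Lemma 1:* For every $\mathcal L\in\mathcal E$ and every component, the following hold, with the index $i$ omitted from $T,S,\mu,F$ and $\pi$.

a) $\pi(a)\le r_iS(a-1)$ for all $a$, and $1/T\le1/\mu(T)\le r_i\le\lambda$.

b) There are weights $\nu(1),\dots,\nu(T)\ge0$ such that

$$\sum_a\nu(a)=r_i,\qquad \sum_a\nu(a)\mu(a)=1,\qquad \sum_a\nu(a)F(a)=f_i. \tag{3}$$

*Proof:* Put $u(a)=\pi(a)/S(a-1)$, with $u(a)=0$ if $S(a-1)=0$. Age 1 occurs exactly after a replacement, so $u(1)=r_i$. A copy of age $a$ reaches age $a+1$ with conditional probability at most $S(a)/S(a-1)$. Hence $u$ is nonincreasing. This gives the first inequality of a), and summing it gives $1\le r_i\mu(T)$. The remaining inequalities are immediate.

For b), take $\nu(a)=u(a)-u(a+1)$. By (1) and summation by parts, the three sums in (3) equal $u(1)$, $\sum_a\pi(a)$ and $\sum_a\pi(a)h_i(a)$. □

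## III. A CALENDAR ALGORITHM

The algorithm prepays a setup at every multiple of a spacing $\Delta$. Each component is then optimized separately, and pays $K$ for every replacement off this calendar. A common base interval is the classical idea of indirect grouping [10]. What is new here is its comparison with unrestricted adaptive policies.

The problem of component $i$ is time aggregated [3] at its installation epochs. The state is the installation time $s$ modulo $\Delta$, and the action is a planned age $a\in\{1,\dots,T_i\}$. The next state is $s+\min(X_i,a)$ modulo $\Delta$. In the notation of [15], the expected cost and length of a segment are

$$H_f(s,a)=c_i+d_iF_i(a)+K\,P\big(\Delta\nmid s+\min(X_i,a)\big),\qquad H_1(s,a)=\mu_i(a). \tag{4}$$

Action 1 always leads from $s$ to $s+1$, so this model is communicating. Its optimal average cost $\gamma_i(\Delta)$ is therefore independent of the initial state. This cost and an optimal stationary policy can be found in polynomial time by linear programming [13, Chs. 9 and 11].

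**Algorithm 1 (A Calendar Algorithm)**

1) For each $\Delta=1,\dots,\max_iT_i$ and each $i$, solve the model (4).
2) Choose $\Delta$ to minimize $U(\Delta)=K/\Delta+\sum_i\gamma_i(\Delta)$, and let $U$ be the minimum.
3) Return $U$ and the policy under which every component follows its own solution for this $\Delta$.

*Theorem 1:* Algorithm 1 runs in polynomial time, and its policy has average cost at most $U$. Moreover, the following hold.

a) For arbitrary lifetimes, every $\mathcal L\in\mathcal E$ and every $0<\epsilon\le1$,

$$U\le\Big(\sqrt{K\lambda}+\sqrt{C+Kf}\Big)^2\le\Big(1+\frac1\epsilon\Big)\eta^{\mathcal L}+(1+\epsilon)Kf^{\mathcal L}. \tag{5}$$

b) If all lifetimes are IFRA, then $U\le6\eta^*$.

*Proof:* Polynomially many models of polynomial size are solved. Every setup of the returned policy is either on the calendar or charged to at least one component. Thus its cost is at most $U$.

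Fix a component and an age $a$ with $\Delta\le a\le T_i$. Consider the rule that plans each replacement for the last calendar time at which the age is at most $a$. The planned age $\theta$ satisfies $a-\Delta<\theta\le a$, and only a failure causes a replacement off the calendar. Therefore

$$\gamma_i(\Delta)\le\max_{a-\Delta<\theta\le a}\frac{c_i+(K+d_i)F_i(\theta)}{\mu_i(\theta)},\qquad \mu_i(\theta)\ge\mu_i(a)-(\Delta-1). \tag{6}$$

For $0<\sigma<1$, put $\Delta=\lfloor\sigma/\lambda\rfloor+1$. By Lemma 1a), this spacing is examined by the algorithm, and

$$1/\Delta\le\lambda/\sigma,\qquad r_i(\Delta-1)\le\sigma. \tag{7}$$

a) By (3) and (7),

$$\sum_a\nu(a)\big[\mu_i(a)-(\Delta-1)\big]\ge1-\sigma,$$

$$\sum_a\nu(a)\big[c_i+(K+d_i)F_i(a)\big]=c_ir_i+(K+d_i)f_i.$$

Delete from both sums the ages with $\mu_i(a)\le\Delta-1$. The first sum does not decrease, and the second does not increase. Hence some remaining age satisfies

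$$\frac{c_i+(K+d_i)F_i(a)}{\mu_i(a)-(\Delta-1)}\le\frac{c_ir_i+(K+d_i)f_i}{1-\sigma}.$$

Since $a\ge\mu_i(a)>\Delta-1$, (6) applies. Summing over the components gives

$$U\le\frac{K\lambda}{\sigma}+\frac{C+Kf}{1-\sigma}.$$

The infimum over $\sigma$ is the middle expression in (5). Taking $\sigma=\epsilon/(1+\epsilon)$ gives the second inequality.

b) Let $\mathcal L$ be optimal. If $\lambda\ge1/6$, take $\Delta=1$. No component then pays for a setup, so (3) gives $\gamma_i(1)\le c_ir_i+d_if_i$. Thus $U\le K+C\le6\eta^*$.

Suppose $\lambda<1/6$, and take $\sigma=1/3$ in (7). For component $i$, let $a$ be the least age with $r_i\mu_i(a)>1/2$. It exists by Lemma 1a). Then

$$\mu_i(a)-(\Delta-1)>\frac1{6r_i}, \tag{8}$$

and in particular $a\ge\Delta$. By Lemma 1a), the event $x_i<a$ has frequency at most $r_i\mu_i(a-1)\le1/2$. Hence

$$\text{the frequency of }\{x_i\ge a\text{ and no setup}\}\text{ exceeds }1/3. \tag{9}$$

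On this event $x_i<T_i$. In particular, $a<T_i$.

Put $\psi_i=1-S_i(a)^{1/a}$. We use the IFRA property in two ways. First, for every attainable age $x$ with $a\le x<T_i$,

$$1-h_i(x)=\frac{S_i(x)}{S_i(x-1)}\le S_i(x)^{1/x}\le1-\psi_i. \tag{10}$$

Second, let $\theta\le a$ and $y=S_i(\theta)^{1/\theta}\ge1-\psi_i$. Since $S_i(x)\ge y^x$ for $x\le\theta$,

$$F_i(\theta)=1-y^\theta=(1-y)\sum_{x=0}^{\theta-1}y^x\le\psi_i\,\mu_i(\theta).$$

With (6) and (8), this gives

$$\gamma_i(\Delta)\le6c_ir_i+(K+d_i)\psi_i. \tag{11}$$

Let $f_i^0$ be the frequency of periods in which component $i$ fails and no other component does. Given the past, the probability of this event is

$$h_i(x_i)\prod_{j\ne i}\big(1-h_j(x_j)\big)\ge h_i(x_i)\,P(\text{no setup}\mid\text{past}).$$

Averaging and using (9) and (10) yields $f_i^0\ge\psi_i/3$. Also $f_i^0\le f_i$ and $\sum_if_i^0\le\lambda$. By (7) and (11),

$$U\le3K\lambda+6\sum_ic_ir_i+3\sum_i(K+d_i)f_i^0\le6K\lambda+6C=6\eta^*.\qquad\square$$

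Taking $\epsilon=1$ in (5) shows that the ratio is at most 4, for arbitrary lifetimes, whenever some optimal policy has $f\le\lambda$. A large ratio is thus possible only if the optimal policy arranges for many failures to fall in the same period. The next two sections show that it is hard to decide whether this can be arranged.

## IV. A HARD PROBLEM ON TRANSLATES

Suppose a component can fail only at ages in a set $A$. Installing it at time $t$ places its possible failures in $A+t$. Sharing setups then amounts to translating several sets so that most of their points lie in one small set. Our reduction to this problem uses two published results.

- *Håstad's theorem [5].* For every fixed $\epsilon_0>0$, a 3SAT formula can be mapped in polynomial time to a list of linear equations modulo 2, each in exactly three variables. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\epsilon_0$ of the equations. Otherwise, none satisfies more than a fraction $1/2+\epsilon_0$.
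- *Raz's theorem [14].* There is an absolute constant $\gamma_0>0$ with the following property. If a two-prover one-round game has at most four answers per prover and value at most $11/12$, then its $k$-fold parallel repetition has value at most $2^{-\gamma_0k}$.

Combining these two results is standard. We first put the equations in a symmetric form, by a decoupling argument of the kind used in [6].

*Lemma 2:* For every fixed $0<\epsilon_0\le1/36$, a 3SAT formula can be mapped in polynomial time to a list of equations modulo 2 with the following properties.

a) The variables form three classes of equal size. Each equation contains one variable from each class, and all variables occur equally often.

b) If the formula is satisfiable, some assignment satisfies at least a fraction $1-\epsilon_0$ of the equations. Otherwise, none satisfies more than $3/4$.

*Proof:* List each of Håstad's equations in all six orders of its variables, obtaining $M$ ordered equations. Write $\operatorname{rhs}(e)$ for the right side of equation $e$. For $j=1,2,3$, let $\tau_j$ be a permutation of the list whose cycles are the groups of equations with the same $j$th variable.

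Introduce a variable $y(e,j)$ for each equation and position. For every $e$ and all $0\le k_1,k_2,k_3<24M$, include the equation

$$y(\tau_1^{k_1}e,1)+y(\tau_2^{k_2}e,2)+y(\tau_3^{k_3}e,3)=\operatorname{rhs}(e).$$

Property a) is immediate. Copying an assignment of the old variables gives the first part of b).

Suppose the formula is unsatisfiable. Let $\Phi(u_1,u_2,u_3)$ be the average of $(-1)^{\operatorname{rhs}(e)}u_1(v_1)u_2(v_2)u_3(v_3)$ over the ordered equations, where $v_1,v_2,v_3$ are the variables of $e$. This is a symmetric trilinear form.

The polynomial $\Phi(u,u,u)$ is odd, multilinear in the entries of $u$, and at most $2\epsilon_0$ on sign vectors. Thus its absolute value is at most $2\epsilon_0$ whenever $\|u\|_\infty\le1$. For independent random signs $s_j$ and $u=\sum_js_ju_j$, polarization gives

$$\Phi(u_1,u_2,u_3)=\tfrac16E\big[s_1s_2s_3\,\Phi(u,u,u)\big]\le9\epsilon_0\qquad\text{if all }\|u_j\|_\infty\le1.$$

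Given an assignment $y$, let $u_j(v)$ be the mean of $(-1)^{y(e,j)}$ over the cycle of $\tau_j$ belonging to $v$. An average over $24M$ consecutive steps of that cycle differs from this mean by at most $1/12$. Hence the satisfied fraction minus the violated fraction is at most $9\epsilon_0+1/4\le1/2$. □

*Theorem 2:* Let a 3SAT formula of size $N$ and an integer $\rho\ge2$ be given, and put $G=2^\rho$. In time $(N\rho)^{O(\rho)}$ one can compute positive integers $m,b,g$ with $g\ge Gb$, and a list of $m$-element sets $A_1,\dots,A_J\subseteq\{1,\dots,g\}$, with the following properties.

a) If the formula is satisfiable, there are integers $t_1,\dots,t_J$ and a set $B\subset\mathbb Z$ with $|B|\le b/G$ such that $A_e+t_e\subseteq B$ for all but at most $J/G$ indices $e$. The $t_e$ take at most $b/G$ distinct values.

b) Otherwise, for all integers $t_1,\dots,t_J$ and every finite $B\subset\mathbb Z$,

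$$\frac1{Jm}\sum_{e=1}^J|B\cap(A_e+t_e)|\le\frac3\rho+\frac{|B|}{Gb}. \tag{12}$$

*Proof:* Consider the following game on the equations of Lemma 2. The verifier picks an equation and one of its variables uniformly. The first prover receives the equation and names one of its four solutions. The second receives the variable and names a bit. They win if they agree on that variable.

In the unsatisfiable case the value is at most $11/12$. By Raz's theorem there is an absolute integer $\kappa$ such that, for $k=\kappa\rho$, the $k$-fold repetition then has value at most $G^{-6}$. Note that $\kappa$ does not depend on $\epsilon_0$.

Fix $\delta\in(0,1/2)$ with binary entropy at most $1/(2\kappa)$. Fix an even $\ell$ with $(1+2/\ell)^{4\kappa}\le2$. Finally, fix $\epsilon_0\le1/36$ with $\epsilon_0^\delta\le1/4$.

From now on, $e$ denotes a $k$-tuple of equations, and $J$ is the number of such tuples. For $j\in\{1,2,3\}^k$, let $v(e,j)$ be the tuple of variables selected from $e$ by $j$. Number all $k$-tuples of variables $1,\dots,V$. By Lemma 2a), $v(e,j)$ determines $j$, and it is uniform when $(e,j)$ is uniform.

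Write $z\in\mathbb Z^{2k}$ as pairs $(z_{l,1},z_{l,2})$, and put $z_{l,3}=z_{l,1}+z_{l,2}$. Define

$$\chi_j(z)=(z_{l,j_l}\bmod 2)_{l=1}^k\in\mathbb F_2^k .$$

Let $o_{e,j}\in\mathbb F_2^k$ have $l$th entry $\operatorname{rhs}(e_l)$ if $j_l=3$, and 0 otherwise. Each $z$ specifies an answer of the first prover, namely the triples $(z_{l,1},z_{l,2},z_{l,3}+\operatorname{rhs}(e_l))$ modulo 2. This answer gives $v(e,j)$ the value $o_{e,j}+\chi_j(z)$.

Put $W=(2^kV)^2$, and attach to each $v$ the set

$$Z_v=\{s(VW+v):1\le s\le W\}.$$

The equality $s(VW+v)=s'(VW+v')$ with $1\le s,s'\le W$ forces $s=s'$ and $v=v'$, because $|s'v'-sv|<VW$. Hence, for $v\ne v'$, the sets $Z_v$ and $Z_{v'}$ are disjoint, and any translates of them share at most one point.

Let $Q=k^2\ell$ and $D=Q^{2k}$. Let $[z]$ be the sum of the $2k$ entries of $z$ weighted by $1,Q,\dots,Q^{2k-1}$. Define the *pieces*

$$A_{e,j}=\big\{[z]+Ds:\ z\in\{0,\dots,\ell-1\}^{2k},\ \chi_j(z)=o_{e,j},\ s\in Z_{v(e,j)}\big\},$$

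and let $A_e=\bigcup_jA_{e,j}$. Since $\ell$ is even, each piece has $p=W\ell^{2k}2^{-k}$ points. The pieces of $A_e$ are disjoint, so $m=3^kp$.

Put $b=G^2Vp$, and let $g$ be the maximum of $Gb$ and all elements of the sets. All these numbers, and the construction time, are $(N\rho)^{O(\rho)}$.

a) Let $y$ satisfy at least a fraction $1-\epsilon_0$ of the equations. Let $z_e\in\{0,1\}^{2k}$ list the values of $y$ on the first two variables of each $e_l$, and put $t_e=[z_e]$. There are at most $4^k\le b/G$ distinct shifts.

Let $B$ be the union, over all $v$, of the sets of points $[z]+Ds$ such that $s\in Z_v$, $z\in\{0,\dots,\ell+1\}^{2k}$, and $\chi_j(z)$ is within Hamming distance $\delta k$ of $y(v)$. Here $j$ is determined by $v$. A Hamming ball of this radius has at most $G^{1/2}$ elements, so

$$|B|\le Vp\,(1+2/\ell)^{2k}\,G^{1/2}\le VpG=b/G.$$

The vector $o_{e,j}+\chi_j(z_e)$ differs from $y(v(e,j))$ only in coordinates where $y$ violates $e_l$. Thus $A_e+t_e\subseteq B$ unless more than $\delta k$ equations of $e$ are violated. The fraction of such tuples is at most $2^k\epsilon_0^{\delta k}\le2^{-k}\le1/G$.

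b) Write $t_e=[z_e]+Ds_e$ with $z_e\in\{0,\dots,Q-1\}^{2k}$ and $s_e\in\mathbb Z$. Call $e$ *good* if all entries of $z_e$ are at most $Q-\ell$. For good $e$, adding $t_e$ to a point of $A_e$ causes no carry in the lowest $2k$ base-$Q$ digits.

Translating $B$ and all the $t_e$ by one integer does not affect (12). A uniform translation in $\{0,\dots,D-1\}$ makes every digit of $z_e$ uniform. We may therefore assume that at most a fraction $2k\ell/Q=2/k$ of the indices are not good.

For good $e$, give the translated piece $A_{e,j}+t_e$ the tag

$$(v,x)=\big(v(e,j),\ o_{e,j}+\chi_j(z_e)\big).$$

Every point of this piece has a digit vector $z$ with $\chi_j(z)=x$. Hence pieces with equal $v$ and different $x$ are disjoint. Pieces with different $v$ share at most $p/W$ points, by the property of the sets $Z_v$.

Let $\varphi(v,x)$ be the largest fraction of a piece with tag $(v,x)$ that lies in $B$, or zero if there is no such piece. Choose one maximizing piece for each tag that occurs. There are at most $2^kV$ of them, so the Bonferroni inequality gives

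$$p\sum_{v,x}\varphi(v,x)\le|B|+(2^kV)^2\,\frac pW=|B|+p. \tag{13}$$

Call $v$ *rich* if $\sum_x\varphi(v,x)>G^3$. By (13), the fraction of rich $v$ is at most $(|B|/p+1)/(G^3V)$.

Now let the first prover answer according to $z_e$. On a question $v$ that is not rich, let the second prover give each answer $x$ with probability at least $\varphi(v,x)/G^3$. They win with probability at most $G^{-6}$.

The left side of (12) is the average, over $(e,j)$, of the fraction of $A_{e,j}+t_e$ lying in $B$. By the bound on the winning probability, the pairs with $e$ good and $v(e,j)$ not rich contribute at most $G^{-3}$ to this average. Including all other pairs, the average is at most

$$\frac2k+\frac1{G^3}+\frac{|B|/p+1}{G^3V}\le\frac3\rho+\frac{|B|}{Gb}.\qquad\square$$

## V. HARDNESS OF MULTICOMPONENT REPLACEMENT

We now repeat each set of Theorem 2 periodically along the age axis, after an initial interval without failures. The periodicity produces the ageing properties. The component cost is chosen so that avoiding failures by early replacement does not pay.

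*Theorem 3:* The following hold even for instances with $K=1$, all $d_i=0$, a common component cost and a common life limit.

a) Fix $\alpha\ge1$ and $0\le\beta<1$. Unless P = NP, no polynomial-time algorithm returns, on all instances whose lifetimes are both NBU and DMRL, a number $U$ such that

$$\eta^*\le U\le\alpha\,\eta^{\mathcal L}+\beta Kf^{\mathcal L}\qquad\text{for all }\mathcal L\in\mathcal E.$$

In particular, every constant ratio is NP-hard to achieve on these instances.

b) Fix $0<\epsilon<1$, and let $|I|$ be the input length. On the same instances, no polynomial-time algorithm has ratio $2^{(\log|I|)^{1-\epsilon}}$, unless every problem in NP can be solved in deterministic quasi-polynomial time.

c) For IFRA lifetimes, every constant ratio below $4/3$ is NP-hard to achieve.

*Proof:* Apply Theorem 2 with $\rho\ge6$. We use two sets of parameters:

$$\text{Case I: }\ \omega=0,\ T_0=g,\ T=Gg;\qquad\text{Case II: }\ \omega=1,\ T_0=Gg,\ T=2Gg.$$

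For each $e$, take $4GTb$ components of type $e$, so that $n=4GTbJ$. Put

$$q=\frac b{nmg}\le\frac1{4GTg},\qquad c=qm\big[(1+\omega)T_0+g\big]. \tag{14}$$

Every component has cost $c$ and life limit $T$.

A copy of type $e$ receives no shocks up to age $T_0$. At each age $a$ with $T_0<a\le T$, it receives $\omega m$ *background shocks*. If such an age lies in $A_e+g\mathbb Z$, it also receives $g$ *pattern shocks*. Each shock is fatal with probability $q$, independently of all others. The lifetime is the age of the first fatal shock, or $T$ if there is none.

Let $w(a)$ be the total number of shocks at ages up to $a$. Then $S(a)=(1-q)^{w(a)}$ for $a<T$. The instance can be written down in time $(N\rho)^{O(\rho)}$.

*Step 1: Ageing properties.* In Case I, NBU follows from $w(x+a)\ge w(x)+w(a)$ for $x,a\ge1$ with $x+a<T$. This is clear if $x\le g$, since then $w(x)=0$. If $x>g$, then

$$w(x+a)-w(x)\ge mg\lfloor a/g\rfloor\ge mg\big(\lceil a/g\rceil-1\big)\ge w(a).$$

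For DMRL, let $\bar m(a)=E[X-a\mid X>a]\le T$. Since $h(a)\le qg\le1/T$, we have for $1\le a<T$

$$\bar m(a-1)=1+\big(1-h(a)\big)\bar m(a)\ge\bar m(a).$$

In Case II, for $T_0<a\le T$,

$$w(a)\le m(a-T_0)+m(T-T_0)=ma,\qquad w(a)-w(a-1)\ge m.$$

Thus $w(a)/a$ is nondecreasing, which is the IFRA property.

*Step 2: The satisfiable case.* Take $t_e$ and $B$ from Theorem 2a). Let $\mathcal L$ replace the components of type $e$ at all times congruent to $t_e$ modulo $T$, and otherwise only at failure. Call the copies installed at these times *scheduled*.

Every copy fails with probability at most

$$\xi=q(1+\omega)m(T-T_0)\le\frac1{2G}.$$

Between two scheduled replacements of a component, the expected number of failures of unscheduled copies is therefore at most $\xi^2+\xi^3+\dots\le\xi/G$.

Measure rates in units of $nqm=b/g$. Every setup is of one of the following kinds.

| Kind of setup | Bound on its rate |
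|---|---|
| Scheduled replacement | $1/G$ |
| Setup at a time in $B+g\mathbb Z$ | $1/G$ |
| Fatal pattern shock to a scheduled copy with $A_e+t_e\not\subseteq B$ | $1/G$ |
| Fatal background shock to a scheduled copy | $\omega(1-T_0/T)$ |
| Failure of an unscheduled copy | $2/G$ |

Each component is replaced at most $1+1/G$ times per $T$ periods on average. In the same units,

$$\eta^{\mathcal L}\le\Big(1+\frac1G\Big)\frac{(1+\omega)T_0+g}T+\omega\Big(1-\frac{T_0}T\Big)+\frac5G,$$

$$f^{\mathcal L}\le(1+\omega)\Big(1-\frac{T_0}T\Big)\Big(1+\frac1G\Big).$$

Substituting the parameters gives

$$\text{Case I: }\ \eta^{\mathcal L}\le\frac8G\cdot\frac bg,\quad f^{\mathcal L}\le\frac bg;\qquad\text{Case II: }\ \eta^{\mathcal L}\le\Big(\frac32+\frac7G\Big)\frac bg. \tag{15}$$

*Step 3: The unsatisfiable case.* Consider any policy over the periods $1,\dots,Hg$, where $H$ is a positive integer. Let $Y_t$ be $q$ times the total number of shocks in period $t$. It is determined by the history before period $t$.

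A fatal shock forces a setup. With $\zeta=3/G$, we therefore have

$$P(\text{setup at }t\mid\text{past})\ge1-\exp(-Y_t)\ge(1-\zeta)\min(Y_t,\zeta). \tag{16}$$

Fix a sample path. Let $B=\{t\le Hg:Y_t>\zeta\}$, and let $R$ be the number of component replacements. The next estimates hold on every path, so the policy may adapt to failures in any way.

A *complete cycle* of a copy is an age interval $(jg,(j+1)g]$ with $jg\ge T_0$ whose last age the copy reaches by time $Hg$. Count all background shocks, and those pattern shocks that belong to complete cycles. Let $\Gamma$ be this count, and let $\Gamma_B$ be the part of it occurring at times in $B$.

A copy that serves for $a$ periods within the horizon contributes at least $(1+\omega)m(a-T_0)-mg$ to $\Gamma$. At most $n+R$ copies serve, for $nHg$ periods in total. By (14),

$$q\Gamma+cR\ge(1+\omega)bH-nc. \tag{17}$$

Next we bound $q\Gamma_B$. Since $g\ge Gb$, background shocks contribute at most $qnm|B|\le|B|/G$.

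A complete cycle of type $e$ occupies a time interval $(\tau,\tau+g]$, and its pattern shocks occur at the times $A_e+\tau$. For $l=1,\dots,H$, each component has at most one complete cycle with $(l-1)g\le\tau<lg$. These cycles meet $B$ only within

$$B_l=B\cap\big((l-1)g,(l+1)g\big).$$

By (12), their pattern shocks contribute at most

$$qg\,\frac nJ\sum_e\max_{\tau\in\mathbb Z}|B_l\cap(A_e+\tau)|\le\frac{3b}\rho+\frac{|B_l|}G.$$

Each time belongs to at most two of the sets $B_l$. Hence

$$q\Gamma_B\le\frac{3bH}\rho+\zeta|B|. \tag{18}$$

By the definition of $B$,

$$\sum_t\min(Y_t,\zeta)\ge q(\Gamma-\Gamma_B)+\zeta|B|.$$

Combining this with (16)–(18), the expected cost of the first $Hg$ periods is at least

$$(1-\zeta)\Big[\Big(1+\omega-\frac3\rho\Big)bH-nc\Big]. \tag{19}$$

Letting $H\to\infty$ gives

$$\eta^*\ge\Big(1-\frac3G\Big)\Big(1+\omega-\frac3\rho\Big)\frac bg. \tag{20}$$

*Step 4: Conclusions.*

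a) Use Case I, with a constant $\rho$ so large that

$$\frac{8\alpha}G+\beta<\Big(1-\frac3G\Big)\Big(1-\frac3\rho\Big).$$

The reduction takes polynomial time. By (15) and (20), the number $U$ decides satisfiability. The statement about constant ratios is the case $\beta=0$.

b) In Case I, the bounds on $\eta^*$ from (15) and (20) differ by a factor of at least $G/20$. Take $\rho=\lceil(\log N)^{1/\epsilon}\rceil$. The reduction then takes quasi-polynomial time, and $\log|I|=O(\rho^{1+\epsilon})$. Hence

$$(\log|I|)^{1-\epsilon}=O(\rho^{1-\epsilon^2})=o(\rho).$$

For large $N$, the stated ratio is below $G/20$ and so decides satisfiability.

c) In Case II, the ratio of the bound (20) to the bound (15) tends to $4/3$ as the constant $\rho$ grows. □

Theorem 3 concerns the computation of a cost bound. This is necessary, because a controller with memory could search for exponentially many periods without changing its long-run average.

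Controllers that must perform well sooner are also covered. Suppose a controller uses polynomial time per period, and its expected cost over $t$ periods is at most $\alpha\eta^*t$ for all $t$ beyond a fixed polynomial in $|I|$. Bound (19) already holds for polynomial $H$. Both $g/b$ and the cost of one period are polynomially bounded, so polynomially many simulations distinguish the two cases. Such a controller would therefore imply NP $\subseteq$ BPP, for any constant $\alpha$ on NBU lifetimes or any constant $\alpha<4/3$ on IFRA lifetimes.

## VI. AN EXAMPLE

Take the data of [15], with an arbitrary number $n$ of components. Thus $T_i=10$, $K=c_i=10$, $d_i=0$, and $h_i(a)=0.01$ for $a<10$. These lifetimes are IFR.

With $\Delta=10$, a component may be replaced at every calendar time and at every failure. Therefore

$$\gamma_i(10)\le\frac{10+9\times0.01\times20}{10}=1.18,\qquad U\le1+1.18n.$$

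On the other hand, $\mu_i(10)=100(1-0.99^{10})<9.562$. Lemma 1a) then gives $\eta^*\ge1.045(n+1)$.

Algorithm 1 is thus within 9% of optimal for three components, within 11% for six, and within 13% for every $n$. None of the MDPs it solves has more than ten states.

## VII. CONCLUDING REMARKS

For discrete-time multicomponent replacement, a constant approximation ratio is attainable for IFR and IFRA lifetimes. Unless P = NP, none is attainable for NBU, DMRL or NBUE lifetimes. The difference comes from (10). An IFRA lifetime keeps a minimum failure rate at all later ages, and this causes setups that cannot be shared. An NBU lifetime may concentrate its risk on scattered ages.

For arbitrary lifetimes, Theorems 1a) and 3a) determine the price of tractability. With a constant factor allowed on the cost itself, any surcharge above one setup per failure is achievable, and any surcharge below one is NP-hard to achieve.

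The hardness results use irregular failure rates, and failures that share a setup by falling in the same period. They do not apply to IFR lifetimes or to continuous-time models without simultaneous failures. The best ratio for IFRA lifetimes is placed between $4/3$ and 6, and is not determined here.
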